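# Convex Defense Costs and Global-Game Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lukyanov and Yosifov (2026) show that a privately informed defender with a hidden all-or-nothing action can produce three cutoff equilibria in the Gaussian currency-attack game. We determine which defense technologies can produce such multiplicity. Under a flat prior and at any signal precisions, a technology admits at most one cutoff equilibrium for all payoff parameters if and only if its cost is convex in the size of the intervention. For any Gaussian prior and sufficiently small capacity, the same dividing line appears as noise vanishes at a fixed precision ratio. We also give an explicit capacity bound under which every Bayesian equilibrium is a symmetric cutoff equilibrium. The bound covers the certified example of Lukyanov and Yosifov, so their three equilibria are the only ones. In that example, making defense divisible at the same unit price leaves exactly one equilibrium, while a suitable countable menu of sizes yields infinitely many.

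## 1 Introduction

In the currency-attack game of Morris and Shin (1998), dispersed information leaves one equilibrium. Lukyanov and Yosifov (2026), henceforth LY, add a defender who secretly commits either all of his capacity or none of it. They certify three cutoff equilibria at one parameter vector, and they trace the multiplicity to the fact that the defender acts only at intermediate signals. We ask how far this result extends when he can choose how much to commit.

The answer depends on the curvature of his cost. If traders use cutoff $t$ and the defender commits $g$, survival depends on the two only through the *protection level* $u=t+g$, once the state is measured from the cutoff. The defender solves
$$\max_u\; Q(u,v)-C(u-t),$$
where $Q$ is the survival probability and $v$ summarizes his information. If $C$ is convex, a higher cutoff never lowers the chosen protection, so under a flat prior the marginal trader's incentive remains monotone. If $C$ is not convex, a small rise in the cutoff can make a comparatively large set of defender types withdraw a discrete amount.

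Our main result is that both implications hold for every technology of the relevant kind. With convex costs there is at most one cutoff equilibrium under a flat or sufficiently diffuse prior (Proposition 2). Every nonconvex technology, at any signal precisions and every sufficiently small capacity, has three cutoff equilibria for an open set of cost levels (Proposition 3). For small capacity, both statements have vanishing-noise versions under any fixed Gaussian prior.

Two further results concern the number of equilibria. An explicit capacity bound rules out the asymmetric and non-cutoff equilibria that LY leave open (Proposition 1). Under that bound, if the no-defense cutoff is low enough, a menu of $N$ positive sizes can support $2N+1$ equilibria, and a countable menu can support infinitely many (Proposition 4). Both conditions hold in LY's example.

LY is the closest work, and we use its model and its decomposition of the marginal trader's payoff into a benchmark term and a defense loss. Corsetti et al. (2004) obtain uniqueness when the large player is an attacker. Edmond (2013) obtains uniqueness when an informed regime takes a hidden action that distorts the attackers' signals. Jann and Schottmüller (2021) obtain it with a continuous secret defense and sufficiently many attackers. In Angeletos et al. (2006), multiplicity comes from an observed policy. These papers do not characterize the hidden technologies that preserve selection.

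Three of our tools are classical. Comparing strategy profiles by translation follows Frankel et al. (2003), the exchange argument for maximizers is that of Topkis (1978), and bounding an equilibrium by its extreme switching points follows Morris and Shin (1998).

## 2 Model

The fundamental is $\theta\sim\mathcal N(m_0,1/\tau)$. We allow $\tau=0$, meaning a flat prior with the usual interim beliefs. Each trader in a unit continuum sees $x_i=\theta+\varepsilon_i$, and the defender sees $y=\theta+\eta$. The errors are independent centered normals with precisions $\beta$ and $\alpha$, respectively. Put $A=\alpha+\tau$ and $B=\beta+\tau$. The posterior means are $m_S(x)=(\beta x+\tau m_0)/B$ and $m_L(y)=(\alpha y+\tau m_0)/A$. As in LY, we assume exact aggregation conditional on $\theta$ and, throughout,
$$\tau<\sqrt{2\pi\beta}. \tag{1}$$

A *technology* consists of a compact set $X\subseteq[0,1]$ containing $0$ and $1$, and a strictly increasing, lower semicontinuous function $\Gamma:X\to[0,1]$ with $\Gamma(0)=0$ and $\Gamma(1)=1$. It is *convex* if $X=[0,1]$ and $\Gamma$ is convex. LY study $X=\{0,1\}$.

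The payoff parameters are $(\lambda,c_L,c_S)\in(0,1)^3$. The defender chooses $g\in\lambda X$ at cost $C(g)=c_L\Gamma(g/\lambda)$. Simultaneously, each trader decides whether to attack at cost $c_S$. If a mass $M$ attacks, the peg falls when $M-g\ge\theta$. Attackers receive $1$ if it falls, and the defender receives $1$ if it survives.

A Bayesian equilibrium may be asymmetric, mixed or nonmonotone. It is a *cutoff equilibrium* if every trader attacks exactly when $x_i\le t$, for a common $t$. We count equilibria by the traders' strategies, up to null sets. We say that *noise vanishes* when $(\alpha,\beta)=(n\alpha_0,n\beta_0)$ and $n\to\infty$, with everything else fixed.

## 3 Cutoff roots and Bayesian equilibria

Fix a cutoff $t$. Let $\sigma=\beta^{-1/2}$, $z=(t-\theta)/\sigma$, $\psi(z)=\Phi(z)+\sigma z$ and $h=\psi^{-1}$. Since $M=\Phi(z)$, the peg falls exactly when $\psi(z)\ge t+g$. Equivalently, it falls when $\theta\le\theta(t,g):=t-\sigma h(t+g)$. We have
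$$h'=\frac1{\phi(h)+\sigma},\qquad h''=h\,\phi(h)\,(h')^3,\qquad h(1-u)=-h(u). \tag{2}$$

Let $\rho=\sqrt{A/\beta}$, and index the defender's type by $v=\sqrt A\,[t-m_L(y)]$. His survival probability at protection $u=t+g$, and the marginal benefit of protection, are
$$Q(u,v)=\Phi(\rho h(u)-v),\qquad q(u,v)=\rho h'(u)\,\phi(\rho h(u)-v).$$
Let $\underline g(t,v)$ and $\overline g(t,v)$ be the smallest and largest maximizers of $Q(t+g,v)-C(g)$. Adding two optimality inequalities gives the following comparison, for any technology.

**(MC)** If one marginal benefit strictly exceeds another throughout $[0,\lambda]$, every maximizer under the first is at least as large as every maximizer under the second.

The marginal trader's belief $P_t$ about $(z,v)$ is given by
$$z\sim\mathcal N\!\left(\frac{\sqrt\beta\,\tau(t-m_0)}B,\frac\beta B\right),\qquad
v\mid z\sim\mathcal N\!\left(\frac{\alpha\sigma z+\tau(t-m_0)}{\sqrt A},\frac\alpha A\right). \tag{3}$$
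Against any best response of the defender, her success probability lies between
$$S^-(t)=P_t\big(\psi(z)\ge t+\overline g(t,v)\big)\quad\text{and}\quad S^+(t)=P_t\big(\psi(z)\ge t+\underline g(t,v)\big).$$
Call $t$ an *attack point* if $S^-(t)>c_S$, a *deterrence point* if $S^+(t)<c_S$, and a *root* otherwise.

Against a constant defense $g$, her success probability is $R_g(t)=\Phi(\sqrt B\,[\theta(t,g)-m_S(t)])$. The bracket has derivative $\tau/B-\sigma h'(t+g)$, which is negative by (1) and (2). So $R_g$ decreases strictly from $1$ to $0$. Define $\underline t$ and $\overline t$ by $R_\lambda(\underline t)=R_0(\overline t)=c_S$. Since $R_\lambda\le S^-\le S^+\le R_0$, every $t<\underline t$ is an attack point and every $t>\overline t$ is a deterrence point.

When noise vanishes, $h$ and its derivatives converge locally uniformly on $(0,1)$, and (3) converges too. The *limit model*, defined for $[t,t+\lambda]\subset(0,1)$, has
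$$h=\Phi^{-1},\quad \rho=\sqrt{\alpha_0/\beta_0},\quad z\sim\mathcal N(0,1),\quad v\mid z\sim\mathcal N(\rho z,1),\quad R_g(t)=1-t-g .$$

**Lemma 1.** *Every equilibrium cutoff is a root, and at every root some pure best response of the defender makes the marginal trader indifferent. Being an attack point, or a deterrence point, is an open condition jointly in $t$ and the parameters, including at the limit model. A root lies strictly between any attack point and any deterrence point.*

*Proof.* A trader's success probability is continuous in her signal, so she is indifferent at an equilibrium cutoff. Next, let the defender play $\overline g$ for $v\le v_0$ and $\underline g$ otherwise. As $v_0$ ranges over $[-\infty,\infty]$, the marginal trader's success probability covers $[S^-,S^+]$.

Along a convergent sequence of cutoffs and parameters, each type's objective converges uniformly in $g/\lambda\in X$ to an upper semicontinuous function. Hence limits of maximizers are maximizers. Also, $P_t$ converges in total variation, and $z$ is atomless given $v$. By Fatou's lemma, $S^-$ is lower semicontinuous and $S^+$ is upper semicontinuous. This gives openness. The last claim follows because two disjoint open sets, each meeting an interval, cannot cover it. ∎

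In particular, a root always exists. The next lemma checks the incentives of nonmarginal traders without using the form of the defender's strategy.

**Lemma 2.** *Suppose that an attack succeeds with probability $\pi(\theta)\in[0,1]$ in state $\theta$, where $\pi=1$ for $\theta\le a$ and $\pi=0$ for $\theta>b$. If $\sqrt B\,(b-a)<\sqrt{8\log2}$, a trader's success probability is strictly decreasing in her signal.*

*Proof.* Let $f$ be the $\mathcal N(0,1/B)$ density and $m$ her posterior mean. The derivative of her success probability in $m$ is $\int\pi(\theta)B(\theta-m)f(\theta-m)\,d\theta$. It is at most $-f(b-m)$ if $m\le a$, and at most $-f(a-m)$ if $m\ge b$. If $a<m<b$, it is at most $f(0)-f(a-m)-f(b-m)$.

In the last case, enlarge the two distances until $\sqrt B(m-a)$ and $\sqrt B(b-m)$ equal $(\frac12\pm x)\sqrt{8\log2}$ for some $|x|\le\frac12$. This shows that
$$\frac{f(a-m)+f(b-m)}{f(0)}>16^{-(1/2+x)^2}+16^{-(1/2-x)^2}=16^{-x^2}\cosh(x\log16).$$
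The logarithm of the right side is concave in $x^2$, because $\tanh(s)/s$ decreases for $s>0$. It equals $0$ at $x=0$ and $\log(17/16)$ at $|x|=\frac12$. The right side is therefore at least $1$. ∎

**Proposition 1.** *Suppose that*
$$\sqrt B\,\lambda<\sqrt{8\log2}\,\Big(1-\frac{\tau}{\sqrt{2\pi\beta}}\Big). \tag{W}$$
*Then, for every technology, all Bayesian equilibria are cutoff equilibria, and the equilibrium cutoffs are exactly the roots.*

*Proof.* At a root $t$, Lemma 2 applies with $a=\theta(t,\lambda)$ and $b=\theta(t,0)$, because $\sigma h'<1$ gives $b-a<\lambda$. Together with Lemma 1, this makes $t$ an equilibrium cutoff.

Now take any equilibrium. All traders face the same continuous success probability $s(x)$. It tends to $1$ as $x\to-\infty$ and to $0$ as $x\to\infty$. Let $x_-$ and $x_+$ be the smallest and largest solutions of $s=c_S$. Everyone attacks below $x_-$ and nobody attacks above $x_+$. Hence $R_\lambda(x_-)\le c_S\le R_0(x_+)$, which gives $\underline t\le x_-\le x_+\le\overline t$.

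Success is therefore certain for $\theta\le a:=\theta(\underline t,\lambda)$ and impossible for $\theta>b:=\theta(\overline t,0)$. In terms of $\theta=\theta(t,g)$, the equation $R_g(t)=c_S$ reads
$$\tau(\theta-m_0)-\sqrt\beta\,\Phi^{-1}(\theta+g)=\sqrt B\,\Phi^{-1}(c_S).$$
Thus $\tau(b-a)=\sqrt\beta\,[\Phi^{-1}(b)-\Phi^{-1}(a+\lambda)]$. If $b-a>\lambda$, the right side is at least $\sqrt{2\pi\beta}\,(b-a-\lambda)$. In all cases, then, $(b-a)(1-\tau/\sqrt{2\pi\beta})\le\lambda$. By (W) and Lemma 2, $s$ is strictly decreasing, so $x_-=x_+$. ∎

## 4 The convexity boundary

Under convex costs, protection rises with the cutoff. The proof has to deal with ties, because linear costs are allowed and $Q$ is not concave.

**Lemma 3.** *If the technology is convex and $t<t'$, then $t+\overline g(t,v)\le t'+\underline g(t',v)$ for almost every $v$.*

*Proof.* The value $V(v)=\max_g[Q(t+g,v)-C(g)]$ is Lipschitz, hence differentiable almost everywhere. Fix $v\neq0$ at which it is differentiable. Suppose that $u=t+g$ is optimal at $t$, that $u'=t'+g'$ is optimal at $t'$, and that $u'<u$.

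The sizes $u'-t$ and $u-t'$ lie strictly between $g'$ and $g$, and they sum to $g+g'$. Adding the two optimality inequalities gives
$$C(u'-t)+C(u-t')\ge C(g)+C(g').$$
Convexity gives the reverse inequality. Hence $C$ is affine on $[g',g]$, and both $u$ and $u'$ are optimal at both cutoffs. The first-order conditions at the interior sizes $u'-t$ and $u-t'$ yield $q(u',v)=q(u,v)$.

Since $u$ and $u'$ are both optimal at $t$, the envelope condition gives $\phi(\rho h(u)-v)=\phi(\rho h(u')-v)$. It follows that $v=\rho[h(u)+h(u')]/2$ and that $h'(u)=h'(u')$. By (2), the latter forces $h(u)=-h(u')$. So $v=0$, a contradiction. ∎

**Proposition 2.** *Let the technology be convex. There is exactly one root in each of the following cases:*

*(a) $\tau=0$;*

*(b) $\tau$ is sufficiently small, given the other parameters;*

*(c) $\lambda<\min\{c_S,1-c_S\}$, noise vanishes, and $n$ is sufficiently large.*

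*In these cases there is at most one cutoff equilibrium. If (W) also holds, there is exactly one Bayesian equilibrium.*

*Proof.* In each case all roots lie in a fixed compact interval $I$. In (c), $[\underline t,\overline t]$ converges to $[1-c_S-\lambda,\,1-c_S]$, so we can arrange that $J:=I+[0,\lambda]\subset(0,1)$. Consequently $\rho$, $|h|$, $h'$, $1/h'$ and $|h''|$ are bounded on $J$. These bounds, and the constants $\bar v$, $\Lambda$ and $c$ below, are uniform over small $\tau$ in (b) and over large $n$ in (c).

Take $t$ and $t'=t+\epsilon$ in $I$, with $\epsilon>0$. Put $u(v)=t+\overline g(t,v)$ and $u'(v)=t'+\underline g(t',v)$. By (3), $P_t$ and $P_{t'}$ have the same covariance, and their means are at Mahalanobis distance $\tau\epsilon\sqrt{1/B+1/\alpha}$. Their total variation distance is therefore at most $D\epsilon$, where
$$D=\tau\sqrt{(1/B+1/\alpha)/(2\pi)}.$$
Lemma 3 gives $u\le u'$ almost everywhere, so
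$$S^-(t)-S^+(t')\ \ge\ P_t\big(u(v)\le\psi(z)<u'(v)\big)-D\epsilon. \tag{4}$$

To bound this probability, choose $\bar v$ with $\rho h-\bar v\ge1$ on $J$, and choose $\Lambda>\sup_J(|h''|/h'+\rho h')$. On $J\times(-\infty,\bar v]$,
$$(\partial_u+\Lambda\partial_v)\log q=h''/h'+(\Lambda-\rho h')(\rho h-v)>0.$$
Thus $q(t'+e,v)>q(t+e,v-\Lambda\epsilon)$ for $e\in[0,\lambda]$ and $v\le\bar v$. By (MC), $\underline g(t',v)\ge\overline g(t,v-\Lambda\epsilon)$ for these types.

Shifting a $[0,\lambda]$-valued function by $\Lambda\epsilon$ changes its integral over an interval by at most $\Lambda\lambda\epsilon$. With $T=\Lambda\lambda+1$, we obtain
$$\int_{\bar v-T}^{\bar v}[u'(v)-u(v)]\,dv\ \ge\ T\epsilon-\Lambda\lambda\epsilon=\epsilon .$$
For $t\in I$, the $P_t$-density of $(\psi(z),v)$ on $J\times[\bar v-T,\bar v]$ is at least some $c>0$. The right side of (4) is therefore at least $(c-D)\epsilon$.

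Now $D=0$ in (a), and $D\to0$ in (b) and (c). Hence $S^-(t)>S^+(t')$, so $t$ and $t'$ cannot both be roots. Lemma 1 and Proposition 1 give the remaining claims. ∎

The converse holds however slight the failure of convexity. The idea is to price defense so that one type is indifferent across a gap in the convex envelope. Lowering the cutoff by $\lambda^2\zeta$ then makes an interval of types, of length proportional to $\lambda\sqrt\zeta$, jump a gap of order $\lambda$. For small $\zeta$, this outweighs the direct effect of the cutoff.

**Proposition 3.** *Let the technology be nonconvex.*

*(a) Fix $(\alpha,\beta,\tau,m_0)$. For every sufficiently small $\lambda$, there is a nonempty open set of $(c_L,c_S)$ with at least three cutoff equilibria.*

*(b) Fix the prior and $(\alpha_0,\beta_0)$. For every sufficiently small $\lambda$, there is a nonempty open set of $(c_L,c_S)$ for which, as noise vanishes, the game eventually has three equilibrium cutoffs whose pairwise distances are bounded away from zero.*

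*Proof.* Extend $\Gamma$ by $+\infty$ outside $X$. At some point it exceeds its convex envelope. By compactness and lower semicontinuity, the envelope there is attained on a chord whose line supports $\Gamma$. Let $\gamma_-<\gamma_+$ be the nearest contact points on the two sides. Then
$$\Gamma(\gamma)=\Gamma(\gamma_-)+k\,[\gamma-\gamma_-+E(\gamma)],$$
where $k>0$ and $E\ge0$ is lower semicontinuous, zero at $\gamma_\pm$, and positive between them. Put $d=\gamma_+-\gamma_-$ and $\bar\gamma=(\gamma_-+\gamma_+)/2$. Call $X\cap[0,\bar\gamma]$ and $X\cap[\bar\gamma,1]$ the lower and upper halves.

Fix $t_*=1/4$. By (2), $\chi:=-h''(t_*)/h'(t_*)>0$. Put $r=\rho h'(t_*)$ and $\bar q=r\phi(0)$. In this proof, index types by $w=v-\rho h(t)$. The marginal benefit at size $e$ is then
$$\hat q(t,e,w)=\rho h'(t+e)\,\phi\big(\rho[h(t+e)-h(t)]-w\big),$$
and the net gain from size $\lambda\gamma$ is $U(\gamma;t,w)=\int_0^{\lambda\gamma}\hat q(t,e,w)\,de-c_L\Gamma(\gamma)$. Asymptotic notation refers to $\lambda\to0$.

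*Step 1: a lower cutoff raises defense.* For $|t-t_*|\le\lambda$ and $e\in[0,\lambda]$,
$$\partial_t\log\hat q=\frac{h''}{h'}(t+e)-\rho\big(\rho[h(t+e)-h(t)]-w\big)[h'(t+e)-h'(t)]=-\chi+O(\lambda+\lambda|w|).$$
For small $\lambda$ this is negative whenever $|w|\le\lambda^{-1/2}$. By (MC), these types satisfy $\underline g(t,w)\ge\overline g(t_*,w)$ for all $t\in[t_*-\lambda,t_*)$.

*Step 2: choosing $c_L$.* Let $w_*=\lambda r\bar\gamma$ and $c_L=\lambda\bar q\,(1-\chi\lambda\bar\gamma+\lambda\nu)/k$, where $|\nu|<\chi d/2$. Since $\hat q(t_*,\lambda\gamma,w_*)=\bar q\,[1-\chi\lambda\gamma+O(\lambda^2)]$, we have, up to a term independent of $\gamma$,
$$\frac{U(\gamma;t_*,w_*)}{\lambda^2\bar q}=-\frac\chi2(\gamma-\bar\gamma)^2-\nu\gamma-\frac{1+O(\lambda)}{\lambda}E(\gamma)+O(\lambda).$$
On either half, comparison with $\gamma_\pm$ shows that $E\to0$ along approximate maximizers. They therefore accumulate only at zeros of $E$.

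The first two terms increase strictly on $[0,\gamma_-]$ and decrease strictly on $[\gamma_+,1]$. So approximate maximizers converge to $\gamma_-$ on the lower half and to $\gamma_+$ on the upper half, and the upper maximum minus the lower maximum tends to $-\nu d$.

By continuity in $\nu$, we can choose $\nu=\nu_\lambda\to0$ so that the two maxima are equal. Fix the resulting $c_L$. By the same argument, points at which $U$ is within $o(\lambda^2)$ of its maximum on a half converge to the corresponding $\gamma_\pm$.

*Step 3: the types who jump.* Fix $\zeta\ge0$ and $\omega\in\mathbb R$, and let $t=t_*-\lambda^2\zeta$ and $w=w_*+\lambda\omega$. The argument of $\phi$ in $\hat q(t,\lambda\gamma,w)$ is $\lambda[r(\gamma-\bar\gamma)-\omega]+O(\lambda^2)$. Hence, uniformly in $\gamma$,
$$\hat q(t,\lambda\gamma,w)-\hat q(t_*,\lambda\gamma,w_*)=\lambda^2\bar q\,\big[\chi\zeta-\omega^2/2+\omega r(\gamma-\bar\gamma)+o(1)\big].$$
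So $U$ changes by $O(\lambda^3)$, and by Step 2 the new maximizers on the two halves also converge to $\gamma_\pm$.

On each half, the change in the maximum lies between the changes in $U$ at an old and at a new maximizer. Integrating the last display over $[\gamma_-,\gamma_+]$ therefore shows that the upper maximum minus the lower maximum is
$$\lambda^3\bar q\,d\,[\chi\zeta-\omega^2/2+o(1)].$$
Now fix $\zeta>0$ and put $t_\circ=t_*-\lambda^2\zeta$. Applying this formula at $t_*$ and at $t_\circ$ gives, whenever $0<\omega^2<2\chi\zeta$,
$$\overline g(t_*,w_*+\lambda\omega)/\lambda\to\gamma_-,\qquad \underline g(t_\circ,w_*+\lambda\omega)/\lambda\to\gamma_+. \tag{5}$$

*Step 4: the marginal trader.* Let $\kappa(t,e,w)$ be the $P_t$-density of $(\psi(z)-t,\,w)$. It is smooth and positive. For $(t,e)$ near $(t_*,0)$, both $\kappa$ and $|\partial_t\kappa|$ are bounded by one Gaussian function of $w$. Against a response $g(w)$, the marginal trader succeeds with probability
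$$R_0(t)-\int_{\mathbb R}\int_0^{g(w)}\kappa(t,e,w)\,de\,dw .$$
Replacing $\kappa(t_\circ,\cdot,\cdot)$ by $\kappa(t_*,\cdot,\cdot)$ costs $O(\lambda^3)$, and so does discarding the types with $|w|>\lambda^{-1/2}$. Thus
$$S^-(t_*)-S^+(t_\circ)=R_0'(t_*)\lambda^2\zeta+\int_{|w|\le\lambda^{-1/2}}\int_{\overline g(t_*,w)}^{\underline g(t_\circ,w)}\kappa(t_*,e,w)\,de\,dw+O(\lambda^3).$$
The inner integral is nonnegative by Step 1. By (5) and Fatou's lemma,
$$\liminf_{\lambda\to0}\frac{S^-(t_*)-S^+(t_\circ)}{\lambda^2}\ \ge\ R_0'(t_*)\,\zeta+2d\,\kappa(t_*,0,0)\sqrt{2\chi\zeta}.$$
Fix $\zeta$ small enough to make the right side positive.

*Step 5: the equilibria.* For small $\lambda$, choose $c_S\in(S^+(t_\circ),S^-(t_*))$. Then $t_\circ$ is a deterrence point and the larger cutoff $t_*$ is an attack point. Lemma 1 gives a root in each of $(-\infty,t_\circ)$, $(t_\circ,t_*)$ and $(t_*,\infty)$, for these and all nearby $(c_L,c_S)$. Since (W) holds for small $\lambda$, the roots are equilibria. This proves (a).

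For (b), apply Steps 1–4 to the limit model. They use only smoothness near $t_*$, the inequality $h''(t_*)<0$, and the stated properties of $\kappa$, all of which hold there. The bounds $R_\lambda\le S^\pm\le R_0$ place the chosen $c_S$ in $(1-t_*-\lambda,\,1-t_*)$. Hence
$$t_*-\lambda<t_\circ<t_*<t_*+\lambda$$
are alternately attack and deterrence points, for these and all nearby costs. By Lemma 1, the same is true on fixed neighborhoods of the four points for all large $n$. This gives three uniformly separated roots.

At each of these roots,
$$\sqrt B\,[\theta(t,0)-\theta(t,\lambda)]=\sqrt{B/\beta}\,[h(t+\lambda)-h(t)]=O(\lambda),$$
uniformly over large $n$. Lemmas 1 and 2 make all three roots equilibria. ∎

**Corollary 1.** *Fix a flat prior and any $\alpha,\beta>0$. A technology admits at most one cutoff equilibrium for every $(\lambda,c_L,c_S)$ if and only if it is convex.*

*Proof.* Combine Propositions 2(a) and 3(a). ∎

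## 5 One, three, or infinitely many equilibria

Without convexity, fixing the information structure and the capacity does not bound the number of equilibria.

**Proposition 4.** *Fix $(\alpha,\beta,\tau,m_0,\lambda,c_S)$ satisfying (W) and $2\overline t+\lambda<1$. For every $N\ge1$, some technology with $N$ positive sizes and some $c_L$ yield at least $2N+1$ cutoff equilibria. Some countable technology and some $c_L$ yield infinitely many.*

*Proof.* The largest gross gain that any type obtains from size $g$ is
$$H(t,g)=2\Phi\big(\rho[h(t+g)-h(t)]/2\big)-1 .$$
For $0<g\le\lambda$ we have $\overline t<\overline t+g<1-\overline t$. By (2), $h'(\overline t+g)<h'(\overline t)$, so $\partial_tH(\overline t,g)<0$. We use two observations.

First, for the menu $\{0,g\}$ with cost $H(\overline t,g)$, the cutoff $\overline t-\epsilon$ is a deterrence point for all small $\epsilon>0$. Indeed, the best type's net gain there is at least a constant times $\epsilon$, and the gain has a bounded second derivative in $v$. All types within a constant times $\sqrt\epsilon$ of the best one therefore defend. They remove success probability of order at least $\sqrt\epsilon$, whereas $R_0(\overline t-\epsilon)-c_S=O(\epsilon)$.

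Second, an attack or deterrence point of a finite menu keeps its status under every enlargement of the menu by sizes in $(0,\delta]$, provided $\delta$ is small. An added size pays at most $O(\delta)$ more than inaction. So along any sequence of enlargements with $\delta\to0$, limits of maximizers are maximizers of the original menu, and the Fatou argument of Lemma 1 applies.

We now construct sizes $g_j$, costs $C_j$, tolerances $\delta_j$ and points $p_1<p_1'<p_2<p_2'<\dots<\overline t$. Put $C_0=1$, $p_0'=-\infty$ and $g_1=\lambda$. At stage $j$:

1. If $j>1$, choose $g_j>0$ below $g_{j-1}/2$ and below $\delta_1,\dots,\delta_{j-1}$, with $H(\overline t,g_j)<C_{j-1}$.
2. Choose a deterrence point $p_j\in(p_{j-1}',\overline t)$ for the menu $\{0,g_j\}$ with cost $H(\overline t,g_j)$.
3. Using Lemma 1, raise that cost to some $C_j\in(H(\overline t,g_j),C_{j-1})$ at which $p_j$ is still a deterrence point.
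4. Choose $p_j'\in(p_j,\overline t)$ such that $H(t,g_j)<C_j$ for all $t\in[p_j',\overline t]$.

Consider the menu $\{0,g_1,\dots,g_j\}$. At $p_j$, all earlier sizes are strictly worse than inaction for every type, so $p_j$ is a deterrence point. At $p_j'$ no type defends, so $p_j'$ is an attack point. The second observation supplies a $\delta_j$ that protects both conclusions against all later additions.

After $N$ stages, the points $p_1,p_1',\dots,p_N,p_N'$ alternate between deterrence and attack. There are attack points to their left and deterrence points to their right, so Lemma 1 gives $2N+1$ roots. The infinite menu is compact, with a strictly increasing and lower semicontinuous cost, and it has infinitely many roots. In both cases $c_L=C_1$, and all roots are equilibria by Proposition 1. ∎

For $N=1$, the proof shows without computation that, under these two conditions, LY's game has at least three equilibria whenever $c_L$ is slightly above $H(\overline t,\lambda)$.

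We can now compare technologies in the environment of LY's example,
$$(\tau,m_0,\alpha,\beta,\lambda,c_S)=(0.001,\,0,\,20,\,8,\,0.8,\,0.919). \tag{6}$$
Their Proposition 3 states that at (6), with $X=\{0,1\}$ and $c_L=0.71$, there are exactly three symmetric cutoff equilibria. We use that result only in part (a) below.

**Corollary 2.** *At (6), the number of Bayesian equilibria is:*

*(a) exactly three for $X=\{0,1\}$ and $c_L=0.71$;*

*(b) exactly one for $X=[0,1]$, $\Gamma(\gamma)=\gamma$ and $c_L=0.71$;*

*(c) infinite for a suitable countable technology and a suitable $c_L$.*

*Proof.* The appendix verifies (W) and shows that $[\underline t,\overline t]\subset I:=[-1.25,0]$. Parts (a) and (c) then follow from Propositions 1 and 4.

In (b) the unit price is $0.8875$. Since $\rho h'\le\sqrt A$, a type $v\le\rho h(t)-1.2$ has marginal benefit at most $\sqrt A\,\phi(1.2)<0.87$ at every size, and does not defend. By (4),
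$$S^-(t)-S^+(t+\epsilon)\ \ge\ P_t\big(t\le\psi(z)<t+\epsilon,\ v\le\rho h(t)-1.2\big)-D\epsilon .$$
As $\epsilon\to0$, this probability divided by $\epsilon$ converges uniformly on $I$. The limit is the density of $\psi(z)$ at $t$, multiplied by $P_t(v\le\rho h(t)-1.2\mid z=h(t))$. By the appendix it exceeds $0.0019\times0.11>0.0002$, while $D<0.00017$.

Hence $S^-(t)>S^+(t')$ for all sufficiently close $t<t'$ in $I$. Because $S^-\le S^+$, chaining extends this to all $t<t'$ in $I$. The root is unique, and Proposition 1 applies. ∎

## 6 Interpretation and scope

Intervention at intermediate signals is not enough to undo selection. In Corollary 2(b), the defender is inactive at extreme signals, where his marginal benefit vanishes. He is active at some intermediate signals, by the last row of the appendix table. Yet the equilibrium is unique. The two extra equilibria in LY's example depend on the requirement that capacity be spent in one piece.

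With convex costs, the defender may still cut back when traders become more aggressive, but he never cuts $g$ by more than $t$ rises. A fixed cost, a minimum size or a volume discount allows him to do so. The departure from uniform pricing can be small. In Proposition 4, each $C_j$ can be taken arbitrarily close to $H(\overline t,g_j)$, so for small $\lambda$ all unit prices on the menu agree up to a factor $1+O(\lambda)$.

Corollary 1 concerns uniqueness for all payoff parameters. A nonconvex technology may have a unique equilibrium at particular parameters, and the cutoffs built in Proposition 3 lie within $O(\lambda)$ of one another. Proposition 2 does not cover every prior satisfying (1). When (W) fails, it neither excludes non-cutoff equilibria nor guarantees that the unique root is an equilibrium.

## Appendix: Numerical ledger

All bounds are evaluated at (6), for $t\in I=[-1.25,0]$, and can be checked from normal tables. By (3), the mean of $z$ lies in $[-0.00045,0]$ and its standard deviation lies in $(0.9999,1)$. Given $z=h(t)$, the variable $v$ has mean $\rho h(t)+\tau\Phi(h(t))/\sqrt A<\rho h(t)+0.001$ and standard deviation above $0.999$.

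| Claim | Verification |
|---|---|
| (W) holds | The left side is below $2.27$ and the right side is above $2.35$. |
| $\overline t<0$ | $\psi(-1)<0$, so $R_0(0)<\Phi(1.001)<0.85$. |
| $\underline t>-1.25$ | $\psi(-1.45)>-0.45$, so $R_\lambda(-1.25)>\Phi(1.44)>0.925$. |
| $-3.55<h(t)<-0.6$ | $\psi(-3.55)<-1.254$ and $\psi(-0.6)>0.06$. |
| The density of $z$ at $h(t)$ exceeds $0.96\,\phi(h(t))$ | It is at least $\phi(h(t)-0.01)\ge e^{-0.036}\phi(h(t))$. |
| The density of $\psi(z)$ at $t$ exceeds $0.0019$ | It is at least $0.96\,\phi(3.55)/(\phi(3.55)+\sigma)$, with $\phi(3.55)>0.00073$ and $\sigma<0.3536$. |
| $P_t(v\le\rho h(t)-1.2\mid z=h(t))>0.11$ | It is at least $\Phi(-1.21)>0.113$. |
| $D<0.00017$ | $1/B+1/\alpha<0.175$. |
| $\sqrt A\,\phi(1.2)<0.87$ | $\sqrt A<4.473$ and $\phi(1.2)<0.1942$. |
| $\max_v q(t,v)>0.8875$ | It is at least $\rho\,\phi(0)/(\phi(0.6)+\sigma)>0.91$. |

## References

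Angeletos, G.-M., Hellwig, C., Pavan, A., 2006. Signaling in a global game: Coordination and policy traps. *Journal of Political Economy* 114, 452–484.

Corsetti, G., Dasgupta, A., Morris, S., Shin, H.S., 2004. Does one Soros make a difference? A theory of currency crises with large and small traders. *Review of Economic Studies* 71, 87–113.

Edmond, C., 2013. Information manipulation, coordination, and regime change. *Review of Economic Studies* 80, 1422–1458.

Frankel, D.M., Morris, S., Pauzner, A., 2003. Equilibrium selection in global games with strategic complementarities. *Journal of Economic Theory* 108, 1–44.

Jann, O., Schottmüller, C., 2021. Regime change games with an active defender. *Games and Economic Behavior* 129, 96–113.

Lukyanov, G., Yosifov, Y., 2026. Defense feedback and global-game selection. arXiv:2610.00323.

Morris, S., Shin, H.S., 1998. Unique equilibrium in a model of self-fulfilling currency attacks. *American Economic Review* 88, 587–597.

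Topkis, D.M., 1978. Minimizing a submodular function on a lattice. *Operations Research* 26, 305–321.
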